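# OPTIMAL PREDICTION BY SIGNAL COMPRESSION IN THE NONLINEAR FUNCTION-ON-FUNCTION ADDITIVE MODEL WITH SPARSE OR COMPLETE RESPONSE CURVES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study prediction in the nonlinear function-on-function additive model with bounded, fully observed predictor curves. Each of the $n$ response curves is either fully observed or measured with error at $m$ independent, uniformly distributed times. Under Sobolev smoothness and conditional moment bounds, we determine the minimax risk over all predictor distributions up to constants. With two derivatives and signal eigenvalues of order at most $k^{-\theta}$, $\theta>1$, it is
$$n^{-5/7}+(nm)^{-\max\{5/8,\ 5(\theta-1)/(7\theta-2)\}}.$$
A modified signal compression estimator attains this rate without knowing $\theta$, whereas estimators linear in the responses cannot improve on $n^{-5/7}+(nm)^{-5/8}$. The same rates hold, with $n/p$ in place of $n$, for $p\le n^{1/3}$ arbitrarily dependent predictor curves whose squared Sobolev norms have a bounded sum. For complete curves, Qi and Luo (2019) proved a rate with exponent below $1/6$. Under their conditions and with a smooth intercept, we show that the optimal exponent is $5/7$, and that their own estimator, retuned, achieves an exponent above $4/7$.

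*Key words and phrases:* Additive model, function-on-function regression, minimax rate, reduced rank, signal compression, sparse functional data.

## 1. Introduction

Additive models are a common way to relax linearity in functional regression. Müller, Wu and Yao (2013) and McLean et al. (2014) introduced the continuously additive model for a scalar response. Its counterpart for a response curve, studied by Scheipl, Staicu and Greven (2015), Kim et al. (2018) and Qi and Luo (2019), is
$$Y(t)=\mu(t)+\sum_{j=1}^p\int_0^1F_j(X_j(s),s,t)\,ds+\varepsilon(t),\qquad 0\le t\le1.\tag{1.1}$$

Building on Luo and Qi (2017), Qi and Luo (2019) fit (1.1) by signal compression, which estimates the leading Karhunen–Loève components of the signal. Their Theorem 3 concerns one bounded predictor, complete curves, a twice continuously differentiable $F$, and independent noise with a fourth moment. It assumes that the eigenvalues $\sigma_k^2$ of the signal covariance satisfy
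$$C^{-1}k^{-\theta}\le\sigma_k^2\le Ck^{-\theta},\qquad \sigma_k^2-\sigma_{k+1}^2\ge C^{-1}k^{-\theta-1},\tag{1.2}$$
and it bounds the estimation error and the excess prediction error by $O_P(n^{-(\theta-1)/(6\theta+4)})$.

Faster rates are known under other assumptions. Wang and Ruppert (2015), for scalar responses, and Reimherr, Sriperumbudur and Taoufik (2018), for complete response curves, obtained $n^{-2\gamma/(2\gamma+1)}$. They require a kurtosis bound, and eigenvalues of order $k^{-2\gamma}$ for an operator that depends on the law of the predictor. Brogat-Motte et al. (2022) analyzed reduced-rank kernel regression with complete outputs, and their bound on the squared error has a leading term of order $n^{-1/2}$. For discretely sampled curves, Cai and Yuan (2011) found the transition from sparse to dense sampling in mean estimation. Yan and Yao (2026) recently found it in linear function-on-function regression, where a ridge estimator is optimal. They also allow sparse predictors, but do not use the eigenvalue decay of the signal.

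In this paper we find the minimax risk in (1.1) jointly in the sample size, the number of measurements per response curve, the number of predictor curves and the eigenvalue decay of the signal. For bounded predictors we need no kurtosis bound, no spectral condition on the predictors and no eigengap. The result shows when compression matters. With complete curves the decay of $\sigma_k^2$ does not affect the rate, which is $n^{-5/7}$ for two derivatives. With sparse curves and $\theta>6$, compression improves on every linear smoother by a power of $n$.

Our estimator smooths first and compresses second, as do the reduced-rank ridge methods of Mukherjee and Zhu (2011) and Brogat-Motte et al. (2022). Its analysis rests on two bounds that hold for every set of predictor curves. One controls the effective dimension, in the sense of Caponnetto and De Vito (2007), at each frequency of $t$. The other uses the decay of these dimensions to control the operator norm of the sampling error, with four moments and no logarithmic loss.

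Section 2 treats one predictor curve, Section 3 treats several, and Section 4 discusses limitations. All proofs are in the supplementary materials that follow.

## 2. Nonlinear Regression with One Functional Predictor

### 2.1. Model and conditions

Let $p=1$. Except in Section 2.5 we absorb $\mu$ into $F$ and write $Y=f(X)+\varepsilon$, where $f(X)(t)=\int_0^1F(X(s),s,t)\,ds$. The signal is $S(X)=f(X)-\mathrm Ef(X)$, and $\sigma_1^2\ge\sigma_2^2\ge\cdots$ are the eigenvalues of its covariance. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$.

There are $n$ independent, identically distributed subjects, and each $X_l$ is observed completely. We write $m=\infty$ if $Y_l$ is also observed completely. Otherwise we observe $(T_{lv},Y_{lv})$, $1\le v\le m$. Given $(X_l,Y_l)$, these pairs are independent and identically distributed, $T_{lv}$ is uniform on $[0,1]$, and $\mathrm E(Y_{lv}\mid X_l,Y_l,T_{lv})=Y_l(T_{lv})$.

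Fix an integer $r\ge2$, constants $R,\nu>0$, and a nonincreasing sequence $d_K\in[0,\infty]$.

**Condition 1.** *$0\le X(s)\le1$ for all $s$, and $\|F\|_{H^r([0,1]^3)}\le R$.*

**Condition 2.** *$\mathrm E(\varepsilon\mid X)=0$ and $\mathrm E(\|Y\|^2\mid X)\le\nu$. If $m<\infty$, then also $\mathrm E(Y_{lv}^4\mid X_l,T_{lv})\le\nu^2$.*

**Condition 3.** *$\sum_{k>K}\sigma_k^2\le d_K$ for all $K\ge1$.*

Condition 3 is void when $d_K\equiv\infty$. We measure accuracy by
$$\mathcal R(\hat f)=\mathrm E\|\hat f(X_{\rm new})-f(X_{\rm new})\|^2,\qquad \mathcal R_n(\hat f)=\frac1n\sum_{l=1}^n\mathrm E\|\hat f(X_l)-f(X_l)\|^2 .$$
The first quantity is the mean squared prediction error minus $\mathrm E\|\varepsilon\|^2$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $r,R,\nu$ and the basis chosen below.

### 2.2. Estimation of a pilot function

Let $e_1=2^{-1/2}$, $e_{2i}(x)=\cos(\pi ix)$ and $e_{2i+1}(x)=\sin(\pi ix)$, which form an orthonormal basis of $L^2[0,2]$. For $G(x,s)=\sum_{a,b}g_{ab}e_a(x)e_b(s)$ and integers $\tau\ge0$, put
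$$\|G\|_\tau^2=\sum_{a,b}(a+b+\tau)^{2r}g_{ab}^2,\qquad G[X]=\int_0^1G(X(s),s)\,ds .$$
Let $\mathcal G=\{G:\|G\|_0<\infty\}$ be the periodic Sobolev space of order $r$. For $t$ we use an orthonormal basis $\psi_1,\psi_2,\ldots$ of $L^2[0,1]$ such that, for all $u$, $J$ and $t$,
$$\sum_\tau\tau^{2r}\langle u,\psi_\tau\rangle^2\le C\|u\|_{H^r}^2,\qquad \sum_{\tau\le J}\psi_\tau(t)^2\le CJ .\tag{2.1}$$
Sufficiently regular wavelets on the interval (Cohen, Daubechies and Vial (1993)), listed level by level, have both properties.

Set $Z_{l\tau}=\langle Y_l,\psi_\tau\rangle$ if $m=\infty$, and $Z_{l\tau}=m^{-1}\sum_vY_{lv}\psi_\tau(T_{lv})$ otherwise. Unbiased substitutes of this kind are used by Koltchinskii, Lounici and Tsybakov (2011) and Yan and Yao (2026). For $1\le\tau\le n$, define
$$\tilde G_\tau=\operatorname*{argmin}_{G\in\mathcal G}\Big\{\frac1n\sum_{l=1}^n(Z_{l\tau}-G[X_l])^2+\lambda\|G\|_\tau^2\Big\}.\tag{2.2}$$

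### 2.3. Estimation of $G_k(x,s)$ and $\phi_k(t)$

Let $Q(G,G')=n^{-1}\sum_lG[X_l]G'[X_l]+\lambda\langle G,G'\rangle_0$. For $k=0,\ldots,K$ in turn, let $\hat G_k$ solve the generalized eigenvalue problem
$$\max_{G\in\mathcal G}\sum_{\tau\le n}Q(\tilde G_\tau,G)^2\quad\text{subject to}\quad Q(G,G)=1,\quad Q(\hat G_{k'},G)=0\ \ (k'<k).$$
The extra component accommodates the mean. Our predictor is
$$\hat f(X)=\sum_{k=0}^K\hat G_k[X]\,\hat\phi_k,\qquad \hat\phi_k=\sum_{\tau\le n}Q(\tilde G_\tau,\hat G_k)\psi_\tau.\tag{2.3}$$
All $K\ge n-1$ give the uncompressed predictor $\sum_\tau\tilde G_\tau[X]\psi_\tau$, which we denote by $K=\infty$. The method differs from that of Qi and Luo (2019) in two ways: the penalty grows with $\tau$, and the $\hat\phi_k$ are not refitted.

Put
$$\alpha=\frac{2r+1}{2r+3},\qquad\beta=\frac{2r+1}{2r+4}.$$
To choose the tuning parameters from the data, compute (2.3) from the first $n_1=\lceil n/2\rceil$ subjects. Do so for every $\lambda\in[n_1^{-\alpha},1]$ and $K\le n$ that are powers of two, and also for $K=\infty$. Project each predicted curve onto the $L^2$ ball of radius $\log n$. Let $\hat f_{\rm val}$ be the resulting candidate $h$ that minimizes
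$$\sum_{l>n_1}\sum_{\tau\le n}\{Z_{l\tau}-\langle h(X_l),\psi_\tau\rangle\}^2 .$$

### 2.4. Asymptotic theory

**Theorem 1.** *Suppose that Conditions 1 and 2 hold. Let $n^{-\alpha}\le\lambda\le1$, $M=\lambda^{-1/(2r+1)}$ and $1\le K\le\infty$. Then (2.3) satisfies*
$$\mathcal R_n(\hat f)+\mathcal R(\hat f)\le C\Big\{\sum_{k>K}\sigma_k^2+\lambda+\frac{\min(K,M)\,M^2}{nm}\Big\},$$
*where the last term is zero if $m=\infty$.*

Define $\rho(n,\infty)=n^{-\alpha}$ and, for finite $m$,
$$\rho(n,m)=n^{-\alpha}+\min\Big[(nm)^{-\beta},\ \min_{K\ge1}\Big\{d_K+\Big(\frac K{nm}\Big)^\alpha\Big\}\Big].\tag{2.4}$$

**Theorem 2.** *Let $n\ge2$ and $1\le m\le\infty$. Let $\mathcal P$ be the class of all distributions satisfying Conditions 1–3.*

*(a) We have*
$$c\,\rho(n,m)\le\inf_{\hat f}\sup_{\mathcal P}\mathcal R(\hat f)\le C\rho(n,m).$$
*The upper bound is attained by (2.3) with $\lambda=\min(1,\rho)$ and a suitable $K$. The lower bound holds even if $X$ is a random straight line with a fixed, known distribution.*

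*(b) The predictor $\hat f_{\rm val}$, which does not use $R$, $\nu$ or $(d_K)$, satisfies $\sup_{\mathcal P}\mathcal R(\hat f_{\rm val})\le C\rho(n,m)$.*

*(c) Let $m<\infty$. Call $\hat f$ linear if $\hat f(X)=\sum_{l,v}Y_{lv}\ell_{lv}(X)$, where the curves $\ell_{lv}(X)$ may depend on all predictors and observation times, but not on the responses. For every sequence $(d_K)$, the minimax risk over $\mathcal P$ among linear estimators is of order $n^{-\alpha}+(nm)^{-\beta}$.*

For $r=2$, formula (2.4) gives the following rates, with constants that may depend on the sequence.

| $d_K$ | Minimax risk | Order of $m$ needed for $n^{-5/7}$ |
|---|---|---|
| $\infty$, or $K^{1-\theta}$ with $1<\theta\le6$ | $n^{-5/7}+(nm)^{-5/8}$ | $n^{1/7}$ |
| $K^{1-\theta}$ with $\theta>6$ | $n^{-5/7}+(nm)^{-5(\theta-1)/(7\theta-2)}$ | $n^{5/(7\theta-7)}$ |
| $e^{-K}$ | $n^{-5/7}+\{\log(nm)/(nm)\}^{5/7}$ | $\log n$ |
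| $0$ for $K\ge K_0$ | $n^{-5/7}$ | $1$ |

Linear estimators always remain in the first row. For a signal of bounded rank, one noisy measurement per response curve gives the same minimax rate as the whole curve.

The assumptions of Theorem 3 of Qi and Luo (2019), together with $\mu\in H^2$, imply Conditions 1 and 2 with $r=2$ and $m=\infty$. Some smoothness of $\mu$ is implicit in their theorem, since they estimate it by a smoothing spline. Theorem 1 therefore gives $n^{-5/7}$ in their setting, without (1.2) and without a fourth moment. Section S6 proves three further facts.

(i) Their assumptions force $\theta>5$.

(ii) For each $\theta>5$, the lower bound $cn^{-5/7}$ persists over models satisfying all of their assumptions, with constants depending only on $\theta$.

(iii) For the space $H^2([0,1]^3)$ and our straight-line predictors, the bound of Reimherr, Sriperumbudur and Taoufik (2018) can be no better than $n^{-5/8}$.

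### 2.5. The original signal compression estimator

Much of the improvement is available without changing the estimator. Let $m=\infty$, restore $\mu$, and center $F$ so that $\mathrm EF(X(s),s,t)=0$. For $G\in H^2([0,1]^2)$, put $G^c[X]=G[X]-n^{-1}\sum_lG[X_l]$ and
$$Q^c(G,G')=\frac1n\sum_lG^c[X_l]G'^c[X_l]+\lambda\langle G,G'\rangle_{H^2}.$$

Qi and Luo (2019) obtain $\check G_1,\ldots,\check G_K$ by successively maximizing $\|n^{-1}\sum_lG^c[X_l]Y_l\|^2/Q^c(G,G)$ subject to $Q^c$-orthogonality. We fix the scale by $Q^c(\check G_k,\check G_k)=1$. They then take $(\check\mu,\check\phi_1,\ldots,\check\phi_K)$ to minimize
$$\frac1n\sum_l\Big\|Y_l-v_0-\sum_{k=1}^K\check G_k^c[X_l]v_k\Big\|^2+\kappa\sum_{k=0}^K\|v_k''\|^2.\tag{2.5}$$
Write $\check S(X)=\sum_k\check G_k^c[X]\check\phi_k$.

**Theorem 3.** *Suppose that $0\le X\le1$, $F\in C^2([0,1]^3)$ and $\mu\in H^2$. Suppose that $\varepsilon$ is independent of $X$, with mean zero and $\mathrm E\|\varepsilon\|^4<\infty$. Let $\lambda=n^{-5/7}$ and $0<\kappa\le\lambda$. There is a constant $C_0$, depending on the model, such that whenever $\sigma_K^2\ge C_0\lambda$,*
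$$\frac1n\sum_l\|(\check S-S)(X_l)\|^2+\mathrm E\big\{\|\check\mu-\mu+(\check S-S)(X_{\rm new})\|^2\mid\text{data}\big\}=O_P\Big(\sum_{k>K}\sigma_k^2+n^{-5/7}\Big).$$
*Under the first part of (1.2), the choice $K=\lfloor c_0n^{5/(7\theta)}\rfloor$ with $c_0$ small enough gives $O_P(n^{-5(\theta-1)/(7\theta)})$.*

Since $\theta>5$, this exponent exceeds $4/7$. The exponent $(\theta-1)/(6\theta+4)$ is below $1/6$ for every $\theta$.

## 3. Nonlinear Regression with Multiple Functional Predictors

Now let $X=(X_1,\ldots,X_p)$ and $f(X)(t)=\sum_j\int_0^1F_j(X_j(s),s,t)\,ds$. In Condition 1 we require $0\le X_j\le1$ and $\sum_j\|F_j\|_{H^r}^2\le R^2$. Conditions 2 and 3 are unchanged, so in particular $\|f(X)\|^2\le\nu$. The dependence among the predictor curves is unrestricted.

Let $\mathcal G$ consist of $p$-tuples $G=(G_1,\ldots,G_p)$, with $\|G\|_\tau^2=\sum_j\|G_j\|_\tau^2$ and $G[X]=\sum_jG_j[X_j]$. The estimators of Sections 2.2 and 2.3 are defined as before, with $\lambda\ge(n_1/p)^{-\alpha}$ in the validation grid.

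**Theorem 4.** *If $p\le n^{r/(2r+2)}$, then Theorems 1 and 2 hold with $n$ replaced by $\bar n=n/p$ in the range of $\lambda$ and in all rates. The constants do not depend on $p$.*

For example, if $r=2$, $p\le n^{1/3}$ and $d_K=K^{1-\theta}$ with $\theta>6$, the minimax risk is of order
$$(p/n)^{5/7}+\{p/(nm)\}^{5(\theta-1)/(7\theta-2)}.$$

## 4. Discussion

The noise curve and the sampling of the response affect prediction differently. The noise curve has finite total variance, and it costs $n^{-\alpha}$ however many components are kept. Sampling can add variance of order $1/m$ in every direction, and compression removes most of it when the eigenvalues of the signal decay quickly.

Our rates are worst cases over predictor distributions, and particular distributions may allow faster ones. We assume complete predictor curves, uniform observation times and a known $r$, and we have not studied numerical performance. We also do not know whether the exponent in Theorem 3 is the best possible for the original estimator.

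## Supplementary Materials

Sections S1–S4 treat general $p$, and so prove Theorems 1, 2 and 4 together. Sections S1 and S2 use only $p^2\le2n$, with $\bar n^{-\alpha}\le\lambda\le1$ and $M=\lambda^{-1/(2r+1)}$. Thus $p/n\le\lambda$ and $M^2/\bar n\le\lambda$. From here on, $X_l$ denotes all the predictors of subject $l$, and $\mathrm E_X$ is expectation given all $n$ of these.

### S1. Two lemmas on the predictors

Let $\Phi_{jab}(X)=\int_0^1e_a(X_j(s))e_b(s)\,ds$, so that $G[X]=\sum\Phi_{jab}(X)g_{jab}$. Bessel's inequality, applied to $e_a(X_j(s))1_{[0,1]}(s)$, gives $\sum_b\Phi_{jab}(X)^2\le1$. Hence, for every $X$, $\tau\ge0$ and $u\ge1$,
$$\sum_{j,a,b:\ a+b+\tau\ge u}\frac{\Phi_{jab}(X)^2}{(a+b+\tau)^{2r}}\le p\sum_{a\ge1}\max(a,u)^{-2r}\le3pu^{1-2r}.\tag{S.1}$$
By the Cauchy–Schwarz inequality,
$$G[X]^2\le3p\max(1,\tau)^{1-2r}\|G\|_\tau^2.\tag{S.2}$$

Let $B_\tau$ be the $n\times n$ matrix with entries $n^{-1}\sum_{j,a,b}(a+b+\tau)^{-2r}\Phi_{jab}(X_l)\Phi_{jab}(X_{l'})$. The hat matrix of (2.2) is $H_\tau=B_\tau(B_\tau+\lambda I)^{-1}$. Write $h_{l\tau}$ for its diagonal entries and $N_\tau$ for its trace.

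**Lemma 1.** *For any predictor curves with values in $[0,1]$, we have $I\succeq H_0\succeq H_1\succeq\cdots\succeq0$ and*
$$N_0\le4pM^2,\qquad\sum_{\tau\ge1}N_\tau\le CpM^3,\qquad\sum_{\tau,\tau'\ge1}N_{\max(\tau,\tau')}\le CpM^4 .$$

*Proof.* The matrices $B_\tau$ decrease with $\tau$, and hence so do $H_\tau=I-\lambda(B_\tau+\lambda I)^{-1}$.

Split $B_0=B'+B''$, where $B'$ contains the terms with $a+b<M$. Let $P$ project onto the range of $B'$, which has dimension at most $pM^2$. Use $H_0\preceq I$ on this range and $H_0\preceq B_0/\lambda$ on its complement. By (S.1),
$$N_0\le pM^2+\operatorname{tr}\{(I-P)B_0(I-P)\}/\lambda\le pM^2+\operatorname{tr}(B'')/\lambda\le4pM^2 .$$
Similarly, $N_\tau\le\operatorname{tr}(B_\tau)/\lambda\le3pM^{2r+1}\tau^{1-2r}$ for $\tau\ge1$. Therefore $N_\tau\le4pM^2\min\{1,(M/\tau)^{2r-1}\}$. The double sum is at most $2\sum\tau N_\tau$, so both remaining bounds follow from $2r-1\ge3$. ∎

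**Lemma 2.** *There is an event $\Omega$, determined by the predictors, with $P(\Omega^c)\le Cn^{-2}$. On $\Omega$, every $G\in\mathcal G$ satisfies $\mathrm E_{\rm new}G[X_{\rm new}]^2\le CQ(G,G)$.*

*Proof.* We use the matrix Chernoff bound (Tropp (2012, Remark 5.3)). Suppose that independent positive semidefinite $d\times d$ matrices have norms at most $u$, and that their means sum to $I$. Then their sum dominates $I/2$ with probability at least $1-de^{-1/(8u)}$.

Let $\Phi_l$ be the vector of the $\Phi_{jab}(X_l)$ with $a+b<n$. Put $\Sigma=\mathrm E\Phi_l\Phi_l^\top$ and $D=\operatorname{diag}\{(a+b)^{2r}\}$. Apply the bound to
$$n^{-1}(\Sigma+\lambda D)^{-1/2}(\Phi_l\Phi_l^\top+\lambda D)(\Sigma+\lambda D)^{-1/2}.$$
Here $d\le pn^2$, and (S.1) permits $u=4p/(n\lambda)$. Since $n\lambda/p\ge(n/2)^{(1-\alpha)/2}$, the failure probability is at most $Cn^{-2}$.

On the resulting event, the part $G'$ of $G$ with $a+b<n$ satisfies $\mathrm E_{\rm new}G'[X_{\rm new}]^2\le2Q(G',G')$. By (S.1), the remainder satisfies
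$$(G-G')[X]^2\le3pn^{1-2r}\|G\|_0^2\le3\lambda\|G\|_0^2$$
for every $X$. The triangle inequality, used in both the population and the empirical norm, completes the proof. ∎

### S2. Proof of Theorem 1

There is a linear extension operator $\mathcal E$ from functions on $[0,1]^2$ to 2-periodic functions that is bounded in both $L^2$ and $H^r$. To construct it, multiply the extension of Stein (1970, Chap. VI) by a smooth cutoff and periodize. Let $A_\tau\in\mathcal G$ have components $\mathcal E\int F_j(\cdot,\cdot,t)\psi_\tau(t)\,dt$. Then $A_\tau[X]=\langle f(X),\psi_\tau\rangle$. By (2.1) and $(a+b+\tau)^{2r}\le4^r\{(a+b)^{2r}+\tau^{2r}\}$,
$$\sum_\tau\|A_\tau\|_\tau^2\le CR^2.\tag{S.3}$$

We work with operators $U:L^2[0,1]\to(\mathcal G,Q)$. Write $\|U\|_Q$ for the Hilbert–Schmidt norm, $\|U\|_{\rm op}$ for the operator norm, and $U[X]=\sum_\tau(U\psi_\tau)[X]\psi_\tau$. Then
$$\|U\|_Q^2=\frac1n\sum_l\|U[X_l]\|^2+\lambda\sum_\tau\|U\psi_\tau\|_0^2.$$
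Define $A\psi_\tau=A_\tau$ and $\tilde A\psi_\tau=\tilde G_\tau$, with $\tilde G_\tau=0$ for $\tau>n$. We have $f(X)=A[X]$ and $\hat f(X)=\hat A[X]$, where $\hat A$ is the singular value decomposition of $\tilde A$ truncated at rank $K+1$.

**Step 1: decomposition of the pilot error.** Let $Q_\tau\ge Q$ be the form obtained by using $\|\cdot\|_\tau$ in the penalty. Define $w_{l\tau}\in\mathcal G$ by $Q_\tau(w_{l\tau},G)=G[X_l]/n$ for all $G$. Then $\tilde G_\tau=\sum_lZ_{l\tau}w_{l\tau}$, and the $Q_\tau$-Gram matrix of $(w_{l\tau})_l$ is $H_\tau/n$. Their $Q$-Gram matrix is therefore dominated by $H_\tau/n$. In particular,
$$Q(w_{l\tau},w_{l\tau})\le\frac{h_{l\tau}}n,\qquad\sum_{l,l'}Q(w_{l\tau},w_{l'\tau'})^2\le\frac{N_{\max(\tau,\tau')}}{n^2}.\tag{S.4}$$
For the second bound, note that the map $u\mapsto\sum_lu_lw_{l\tau}$ has squared operator norm at most $1/n$ and squared Hilbert–Schmidt norm at most $N_\tau/n$.

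Write $Z_{l\tau}=A_\tau[X_l]+\langle\varepsilon_l,\psi_\tau\rangle+\zeta_{l\tau}$. Correspondingly, $\tilde A-A=E_0+E_1+E_2$, where $E_0$ is the bias and
$$E_1\psi_\tau=\sum_l\langle\varepsilon_l,\psi_\tau\rangle w_{l\tau},\qquad E_2\psi_\tau=\sum_l\zeta_{l\tau}w_{l\tau}\qquad(\tau\le n).$$
Both $E_1$ and $E_2$ vanish on $\psi_\tau$ for $\tau>n$.

For $\tau\le n$ we have $Q_\tau(E_0\psi_\tau,G)=-\lambda\langle A_\tau,G\rangle_\tau$. Taking $G=E_0\psi_\tau$ bounds its squared $Q$-norm by $\lambda\|A_\tau\|_\tau^2$. For $\tau>n$ we have $E_0\psi_\tau=-A_\tau$, and (S.2) gives the bound $4\lambda\|A_\tau\|_\tau^2$. By (S.3), (S.4) and Lemma 1,
$$\|E_0\|_Q^2\le C\lambda,\qquad\mathrm E_X\|E_1\|_Q^2\le\sum_l\frac{h_{l0}}n\mathrm E_X\|\varepsilon_l\|^2\le\frac{\nu N_0}n\le C\lambda.\tag{S.5}$$

**Step 2: the sampling error.** If $m=\infty$, then $E_2=0$. Otherwise we claim that
$$\mathrm E_X\|E_2\|_Q^2\le\frac{CM^3}{\bar nm},\qquad\mathrm E_X\|E_2\|_{\rm op}^2\le\frac{CM^2}{\bar nm}.\tag{S.6}$$

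Given $(X_l,Y_l)$, the vector $\zeta_l=(\zeta_{l\tau})_{\tau\le n}$ is the centered average of $m$ independent copies of $(Y_{l1}\psi_\tau(T_{l1}))_{\tau\le n}$. For $u\in\mathbb R^n$ and $c_1\ge\cdots\ge c_n\ge0$, Condition 2 gives
$$\mathrm E_X(u^\top\zeta_l)^2\le\frac{\nu|u|^2}m,\qquad\mathrm E_X\Big(\sum_\tau c_\tau\zeta_{l\tau}^2\Big)^2\le\frac C{m^2}\Big(\sum_\tau c_\tau\Big)^2.\tag{S.7}$$
The first bound uses orthonormality of the $\psi_\tau$. The second uses two facts. Summation by parts in (2.1) gives $\sum c_\tau\psi_\tau(t)^2\le C\sum c_\tau$. Also, independent, identically distributed centered vectors satisfy $\mathrm E|\sum_{v\le m}V_v|^4\le3m^2\mathrm E|V_1|^4$.

Now $\mathrm E_X\|E_2\|_Q^2\le\nu\sum_\tau N_\tau/(nm)$, which proves the first claim.

For the second, write $E_2=\sum_lU_l$ with $U_l\psi_\tau=\zeta_{l\tau}w_{l\tau}$. The $U_l$ are conditionally independent and centered. Let $\Gamma=E_2^*E_2$. For a unit vector $u=\sum u_\tau\psi_\tau$, expand $U_lu$ in a $Q$-orthonormal basis and apply (S.7) to each coordinate. This gives
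$$\langle u,(\mathrm E_X\Gamma)u\rangle\le\frac\nu m\sum_{l,\tau}u_\tau^2Q(w_{l\tau},w_{l\tau})\le\frac{\nu N_0}{nm}.$$

We next bound the fluctuation of $\Gamma$ in Hilbert–Schmidt norm. In the off-diagonal part, the term $(l,l')$ is correlated only with itself and with $(l',l)$. By (S.4) and (S.7),
$$\mathrm E_X\Big\|\sum_{l\ne l'}U_l^*U_{l'}\Big\|_{\rm HS}^2\le\frac{2\nu^2}{m^2}\sum_{\tau,\tau'}\sum_{l,l'}Q(w_{l\tau},w_{l'\tau'})^2\le\frac{2\nu^2}{(nm)^2}\sum_{\tau,\tau'}N_{\max(\tau,\tau')}.$$
For the diagonal part, apply (S.7) with $c_\tau=h_{l\tau}$, which is nonincreasing and at most one:
$$\mathrm E_X\Big\|\sum_l(U_l^*U_l-\mathrm E_XU_l^*U_l)\Big\|_{\rm HS}^2\le\sum_l\mathrm E_X\|U_l\|_Q^4\le\frac C{(nm)^2}\sum_l\sum_{\tau,\tau'}h_{l\tau}h_{l\tau'}\le\frac C{(nm)^2}\sum_{\tau,\tau'}N_{\max(\tau,\tau')}.$$
Lemma 1 now yields
$$\mathrm E_X\|E_2\|_{\rm op}^2\le\|\mathrm E_X\Gamma\|_{\rm op}+\mathrm E_X\|\Gamma-\mathrm E_X\Gamma\|_{\rm HS}\le\frac{C(p+\sqrt p)M^2}{nm}.$$
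This proves (S.6).

**Step 3: compression.** We use the basic inequality for rank-constrained least squares, as in Bunea, She and Wegkamp (2011). Let $K<\infty$. Let $P$ project onto the span of $\mathrm Ef(X)$ and the first $K$ eigenfunctions of the signal covariance, and put $\Delta=\hat A-AP$.

Since $AP$ has rank at most $K+1$, we have $\|\tilde A-\hat A\|_Q\le\|\tilde A-AP\|_Q$. Expanding the square gives $\|\Delta\|_Q^2\le2\langle\tilde A-AP,\Delta\rangle_Q$. As $\Delta$ has rank at most $2K+2$,
$$\|\Delta\|_Q\le2\Big[\|A-AP\|_Q+\|E_0\|_Q+\|E_1\|_Q+\min\{\|E_2\|_Q,\sqrt{2K+2}\,\|E_2\|_{\rm op}\}\Big].$$
By (S.3), $\|A-AP\|_Q^2\le\xi+C\lambda$, where $\xi=n^{-1}\sum_l\|(I-P)f(X_l)\|^2$. This variable satisfies $\xi\le\nu$ and $\mathrm E\xi\le\sum_{k>K}\sigma_k^2$. With (S.5) and (S.6), we obtain
$$\mathrm E_X\|\hat A-A\|_Q^2\le C\{\xi+\lambda+\min(K,M)M^2/(\bar nm)\}.\tag{S.8}$$
If $K=\infty$, then $\hat A=\tilde A$, and (S.8) holds with $\xi=0$.

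**Step 4: the risks.** The bound on $\mathcal R_n$ follows from (S.8). On $\Omega$, Lemma 2 gives $\mathrm E_{\rm new}\|(\hat A-A)[X_{\rm new}]\|^2\le C\|\hat A-A\|_Q^2$. On $\Omega^c$, (S.2) gives the same inequality with $3p/\lambda\le3n$ in place of $C$. Because $P(\Omega^c)\le Cn^{-2}$, $\xi\le\nu$ and $1/n\le\lambda$, the contribution of $\Omega^c$ is absorbed in the stated bound. ∎

### S3. Proof of the upper bounds in Theorem 2

Put $N=\bar nm$ and $\rho=\rho(\bar n,m)$. If $\lambda\ge(K/N)^\alpha$, then $KM^2/N\le\lambda$. If $\lambda\ge N^{-\beta}$, then $M^3/N\le\lambda$.

For (a), take $\lambda=\min(1,\rho)$. Take $K=\infty$ if $m=\infty$ or if the outer minimum in (2.4) equals $N^{-\beta}$. Otherwise let $K$ attain the inner minimum. Theorem 1 then gives $C\rho$; when $\rho>1$ this follows from $M=1$ and $\sum\sigma_k^2\le\nu$.

For (c), the estimator with $K=\infty$ and $\lambda=\max(\bar n^{-\alpha},N^{-\beta})$ is linear and has the required risk.

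For (b) we use a standard hold-out argument; compare Wegkamp (2003). We may assume $\log n\ge\sqrt\nu$, since for the remaining $n$ the risk is bounded and $\rho\ge1/n\ge c$. Projection onto the ball then cannot increase the error. We have $p^2\le2n_1$, and halving the sample or rounding $\lambda$ and $K$ up to powers of two changes the bound only by a constant. Hence one of the $O(\log^2n)$ candidates has risk at most $C\rho$.

Condition on the first $n_1$ subjects. Let $D(h)=\mathrm E_{\rm new}\|(h-f)(X_{\rm new})\|^2$, and let $h^*$ be a candidate that minimizes $D$. The difference between the validation losses of $h$ and $h^*$ at subject $l$ is
$$\langle(h-h^*)(X_l),(h+h^*-2f)(X_l)\rangle-2\sum_{\tau\le n}\langle(h-h^*)(X_l),\psi_\tau\rangle\{\langle\varepsilon_l,\psi_\tau\rangle+\zeta_{l\tau}\}.$$
Its mean is $D(h)-D(h^*)$. By (S.7) and Condition 2, its second moment is at most $CD(h)\log^2n$.

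Let $\delta_h$ be the centered average of these differences, so that $\mathrm E\delta_h^2\le CD(h)\log^2n/n$. With the convention $0/0=0$,
$$D(\hat f_{\rm val})\le D(h^*)+|\delta_{\hat f_{\rm val}}|\le D(h^*)+\tfrac12D(\hat f_{\rm val})+\tfrac12\sum_h\frac{\delta_h^2}{D(h)} .$$
Therefore $\mathcal R(\hat f_{\rm val})\le C\rho+C\log^4n/n\le C\rho$. ∎

### S4. Proof of the lower bounds in Theorem 2

Let $X_j(s)=U_j+V_j(s-1/2)$, where all the variables are independent, $U_j$ is uniform on $[1/8,7/8]$ and $V_j$ is uniform on $[-1/4,1/4]$. Fix a smooth, even, nonzero function $\chi$ with values in $[0,1]$ and support in $(-1/12,1/12)$. In this section $M$ is a positive multiple of 4. Put
$$\varphi_{ab}(x,s)=\chi'(Mx-a)\chi(Ms-b),\qquad M/4<a,b<3M/4 .$$
These functions have disjoint supports in $[1/4,3/4]^2$, and their number is of order $M^2$. The next lemma is a version of the classical smoothing property of the Radon transform (Natterer (1986)).

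**Lemma 3.** *If $G=\sum c_{ab}\varphi_{ab}$, then $\mathrm EG(X_j(s),s)=0$ for all $s$, and $\mathrm EG[X_j]^2\asymp M^{-3}\sum c_{ab}^2$.*

*Proof.* Given $V_j$, the variable $X_j(s)$ is uniform on an interval containing $[1/4,3/4]$. The first claim follows from $\int\chi'=0$.

For $|v|\le1/4$, the function $u\mapsto\int G(u+v(s-1/2),s)\,ds$ vanishes outside $[1/8,7/8]$. Its Fourier transform at $y$ has modulus $|\widehat G(y,-vy)|$. Apply Plancherel's identity, substitute $z=-vy$, and rescale by $M$:
$$\mathrm EG[X_j]^2=\frac83\iint_{|z|\le|y|/4}\frac{|\widehat G(y,z)|^2}{|y|}\,dy\,dz=\frac{32\pi^2}{3M^3}\iint_{|z|\le|y|/4}|y|\,\widehat\chi(y)^2\widehat\chi(z)^2|q(y,z)|^2\,dy\,dz .$$
Here $q(y,z)=\sum c_{ab}e^{-2\pi i(ay+bz)}$, and the integral of $|q|^2$ over any unit square is $\sum c_{ab}^2$. The upper bound follows from the rapid decay of $\widehat\chi$. For the lower bound, integrate only over $[2,3]\times[-1/2,1/2]$, and note that $\widehat\chi>0$ on $[-3,3]$. ∎

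For $1\le K\le M$, let $\phi_k(t)=\chi(Kt-k+1/2)$, $1\le k\le K$. Define
$$F_j^\omega=\eta\sum_{a,b,k}\omega_{jabk}\varphi_{ab}(x,s)\phi_k(t),\qquad\eta=c_1p^{-1/2}M^{-r},$$
where $c_1$ is a small constant. The vector $\omega$ has of order $pKM^2$ coordinates. By Lemma 3 and independence, for every real $\omega$,
$$\mathrm E\|f^\omega(X)\|^2\asymp\frac{c_1^2|\omega|^2}{pKM^{2r+3}}.\tag{S.9}$$

Now let $\omega$ be a vector of signs, and suppose that $p\le M^{2r}$. The supports are disjoint, so $\sum_j\|F_j^\omega\|_{C^r}^2\le Cc_1^2$ and $|f^\omega|\le Cp\eta\le Cc_1$. For small $c_1$, Condition 1 holds and $|f^\omega|\le\sqrt\nu/2$. The signal has rank at most $K$ and total variance at most $M^{-(2r+1)}$. Hence Condition 3 holds if $K=1$ or $d_{K-1}\ge M^{-(2r+1)}$.

We apply Assouad's argument (Tsybakov (2009, Sec. 2.7.2)). Suppose that changing one sign changes the law of the data by at most $1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, any estimate of a sign is wrong with probability at least $1/4$ when $\omega$ is uniform. Given $\hat f$, estimate $\omega$ by the nearest $f^\omega$ in the norm of (S.9). This gives
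$$\operatorname*{average}_\omega\ \mathcal R(\hat f)\ge cM^{-(2r+1)}\quad\text{for every }\hat f.\tag{S.10}$$

**The first term of (2.4).** Take $K=1$, no measurement error, and $\varepsilon=W\phi_1$ with $W\sim N(0,\nu/8)$. Condition 2 holds. For every $m$, the data are a randomization of the predictors and the scalar Gaussian responses $Y_l/\phi_1$. By (S.9), the divergence is at most $Cc_1^2\bar n/M^{2r+3}$.

Take the smallest admissible $M\ge\bar n^{1/(2r+3)}$. The assumption on $p$ is equivalent to $p\le\bar n^{r/(r+2)}$, so $p\le M^{2r}$. Then (S.10) gives $c\bar n^{-\alpha}$.

**The second term of (2.4).** Let $m<\infty$. Take $\varepsilon=0$ and independent $N(0,\nu/8)$ measurement errors. Condition 2 holds, and the divergence is at most $Cc_1^2N/(KM^{2r+3})$, where $N=\bar nm$.

Denote the second term of $\rho(\bar n,m)$ by $\rho_2$, so that $0<\rho_2\le N^{-\beta}\le1$. Take the smallest admissible $M$ with $M^{-(2r+1)}\le\rho_2/2$, and let $K=\lceil N/M^{2r+3}\rceil$. Then $M^{-(2r+1)}\asymp\rho_2$ and $M^{2r+4}\ge N$. Hence $K\le M$ and $p\le M^{2r}$.

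If $K\ge2$, then $\{(K-1)/N\}^\alpha<M^{-(2r+1)}\le\rho_2/2$. The definition of $\rho_2$ then forces $d_{K-1}\ge\rho_2/2$, so Condition 3 holds. Now (S.10) gives $c\rho_2$, which proves (a).

**Linear estimators.** We adapt the convex hull idea of Donoho and Johnstone (1998). Use the same noise, with $K=M$ equal to the smallest admissible value not less than $N^{1/(2r+4)}$. Inequality (S.10), whose proof does not use Condition 3, gives the average risk $cN^{-\beta}$.

The loss of a linear estimator is a quadratic polynomial in $\omega$. Its average therefore depends only on the first two moments of $\omega$. These moments are unchanged if we take $\omega_{jabk}=u_{jab}v_k$, with independent random signs $u_{jab}$ and $v_k$. Every such signal has rank one, and so belongs to $\mathcal P$ for every $(d_K)$. Together with the bound $c\bar n^{-\alpha}$, this proves (c). ∎

### S5. Proof of Theorem 3

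Here $p=1$, $r=2$, and constants may depend on the model. Equip $H^2([0,1]^2)$ with the inner product $Q^c$. Let $LG=n^{-1/2}(G^c[X_l])_l$, let $L^*$ be its adjoint, and put $H=LL^*$.

We regard $F$ as an $H^2$-valued function of $t$, or equivalently as a Hilbert–Schmidt operator on $L^2[0,1]$. Norms of functions of $t$ include integration over $t$, and $\|\cdot\|_Q$ now refers to $Q^c$. Let $\mathbf Y$ and $\mathbf E$ be the vectors of centered response and noise curves, divided by $\sqrt n$. Then $\mathbf Y=LF+\mathbf E$, and the $\check G_k$ are the leading left singular vectors of $\tilde F=L^*\mathbf Y$.

**Step 1: transfer of the lemmas.** We have $H=B(B+\lambda I)^{-1}$, where $u^\top Bu=\sup_{\|G\|_{H^2}\le1}(u^\top LG)^2$. Boundedness of $\mathcal E$ gives $B\preceq CJB_0J$, where $J$ is the centering matrix. Lemma 1 therefore yields $\operatorname{tr}H\le Cn^{2/7}$.

Apply Lemma 2 to $\mathcal E(G-\bar G)$, where the constant $\bar G=n^{-1}\sum_lG[X_l]$ satisfies $|\bar G|\le C\|G\|_{H^2}$. On $\Omega$, this gives
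$$\operatorname{Var}_{\rm new}(G[X_{\rm new}])\le\mathrm E_{\rm new}G^c[X_{\rm new}]^2\le CQ^c(G,G).\tag{S.11}$$

Put $\delta=\sqrt\lambda\|F\|_{H^2}+\|L^*\mathbf E\|_Q$. The bias calculation in Section S2 gives $\|\tilde F-F\|_Q\le\delta$, and hence $\sqrt\lambda\|\tilde F\|_{H^2}\le2\delta$. Moreover,
$$\|L^*\mathbf E\|_Q^2=n^{-1}\sum_{l,l'}H_{ll'}\langle\varepsilon_l,\varepsilon_{l'}\rangle$$
has conditional mean at most $C\operatorname{tr}H/n$ and conditional variance at most $C\operatorname{tr}H/n^2$. By Chebyshev's inequality, $\delta^2\le C\lambda$ with probability tending to one. We work on the intersection of this event with $\Omega$.

**Step 2: conditioning of the second regression.** Let $\mathcal V$ be the span of the $\check G_k$. By (S.11), the $K$th singular value of $F$ is at least $c\sigma_K$. That of $\tilde F$ is therefore at least $c\sigma_K-\delta\ge3\delta$, if $C_0$ is large enough.

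Each $G\in\mathcal V$ can thus be written as $\tilde Fu$ with $\|u\|\le\|G\|_Q/(3\delta)$. It follows that $\lambda\|G\|_{H^2}^2\le\frac49\|G\|_Q^2$, and so
$$\|G\|_Q^2\le2|LG|^2\qquad(G\in\mathcal V).\tag{S.12}$$

**Step 3: the second regression.** The regressors in (2.5) are centered, so the criterion separates. The function $\check F=\sum\check G_k\check\phi_k$ minimizes $\|\mathbf Y-LU\|^2+\kappa\|U''\|_Q^2$ over $\mathcal V$-valued functions $U$ of $t$.

Let $P$ project $\mathbb R^n$ onto $L\mathcal V$, and define the $\mathcal V$-valued function $F^\circ$ by $LF^\circ=PLF$. By (S.12), $\|(F^\circ)''\|_Q^2\le2\sup|\partial_{tt}F|^2$ and $\|P\mathbf E\|\le\sqrt2\|L^*\mathbf E\|_Q$. Comparing $\check F$ with $F^\circ$ gives $\|P\mathbf Y-L\check F\|^2\le\|P\mathbf E\|^2+C\kappa$. Hence
$$\|L\check F-PLF\|\le C\sqrt\lambda .$$

Let $\Pi$ be the $Q^c$-projection onto $\mathcal V$. Then $\|PLF-L\Pi F\|\le\|F-\Pi F\|_Q$, and (S.12) yields
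$$\|\check F-F\|_Q\le C(\|F-\Pi F\|_Q+\sqrt\lambda).$$
Let $F_K$ be the projection of $F$, in $t$, onto the first $K$ eigenfunctions of the signal covariance. Since $\Pi\tilde F$ is a best approximation of rank $K$ to $\tilde F$, we have $\|F-\Pi F\|_Q\le\|F-F_K\|_Q+2\delta$. Also, $\mathrm E\|F-F_K\|_Q^2\le\sum_{k>K}\sigma_k^2+C\lambda$. Therefore
$$\|\check F-F\|_Q^2=O_P\Big(\sum_{k>K}\sigma_k^2+\lambda\Big).$$

Finally, $(\check S-S)(X)=(\check F-F)^c[X]-\bar S$, where $\bar S=n^{-1}\sum_lS(X_l)$ satisfies $\mathrm E\|\bar S\|^2\le C/n$. Comparing $\check\mu$ with $\mu$ in (2.5) gives $\|\check\mu-\mu\|\le2\|\bar Y-\mu\|+\sqrt\kappa\|\mu''\|$. These facts and (S.11) prove the displayed bound. Under (1.2), the stated $K$ satisfies $\sigma_K^2\ge C_0\lambda$, and its tail sum is $O(K^{1-\theta})$. ∎

### S6. The three facts in Section 2.4

(i) Since $\mathrm E\|S\|_{H^2}^2<\infty$, (2.1) gives
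$$\sum_{k>K}\sigma_k^2\le\sum_{\tau>K}\mathrm E\langle S,\psi_\tau\rangle^2=o(K^{-4}).$$
The lower bound in (1.2) then requires $\theta>5$.

(ii) Modify the first construction in Section S4, with $p=1$ and $r=2$. Replace $\phi_1$ by $\cos\pi t$. On $[0,1/4)$, replace $X$ by an independent constant $U_0$ that is uniform on $[0,1]$. Add to every $F^\omega$ the known function
$$2\vartheta(s)\sum_{k\ge1}\pm k^{-\theta/2}\cos(\pi kx)\cos(\pi kt),$$
where $\vartheta$ is a smooth density supported in $(0,1/4)$.

If $\sum c_k^2\log^2k<\infty$, then $\sum\pm c_k\cos(ky)$ converges uniformly for almost all choices of signs (Zygmund (2002, Chap. V, Sec. 8)). Take $c_k=k^{2-\theta/2}$, and write each product of cosines as a sum. For $\theta>5$, suitable signs then make the added function twice continuously differentiable.

The eigenvalues are now $\sigma_k^2=k^{-\theta}$ for $k\ge2$, and $\sigma_1^2\in[1,2]$. Hence (1.2) holds. The divergences and distances used for (S.10) change only by constants.

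(iii) The operator of Reimherr, Sriperumbudur and Taoufik (2018) represents the quadratic form $\mathrm E\|f(X)\|^2$ on their reproducing kernel Hilbert space. Take $p=1$, $r=2$ and $K=M$ in Section S4. For real $\omega$, disjointness of the supports gives $\|F^\omega\|_{H^2}^2\le C\eta^2M|\omega|^2$, while (S.9) gives $\mathrm E\|f^\omega(X)\|^2\ge c\eta^2M^{-4}|\omega|^2$.

The operator therefore has at least $cM^3$ eigenvalues exceeding $cM^{-5}$. If its eigenvalues are of order $k^{-2\gamma}$, then $2\gamma\le5/3$, and so $2\gamma/(2\gamma+1)\le5/8$. ∎
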